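\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\KK}{\mathbb{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{The inheritance property of Riccati equations with a nondegenerate positive map: a classification, and an exponential gap for invertible maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximal solution of a conjugate discrete-time algebraic Riccati equation is known to be inherited by a standard Riccati equation whose coefficients are rational in the data. In this paper we replace conjugation by a positive linear map $f$ on the $n\times n$ Hermitian matrices, $n\geq2$, and determine when such a reduction exists on an open set of complex data. We assume only that $f$ annihilates no nonzero positive semidefinite matrix and that $\rank f(I)\geq n$. With at least two inputs, the maximal solution is inherited if and only if $f(X)=C^HXC$ or $f(X)=C^H\overline XC$. For every other such map and any number of inputs, the Galois group of the equation is the full symmetric group on its $N$ complex solutions. If $N\geq5$, no finite sequence of rational operations, radicals and eigenvalue problems of order less than $N$ then yields the maximal solution. We also prove that $N\geq2^{n/3}$ for every invertible $f$ when there are $n$ inputs. Hence, for an invertible positive map with $n\geq7$ states and $n$ inputs, the required order is either at most $2n$ or at least $2^{n/3}$.
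\end{abstract}

\begin{keyword}
conjugate discrete-time algebraic Riccati equation \sep inheritance property \sep maximal solution \sep positive linear map \sep Galois group
\MSC 15A24 \sep 15A86 \sep 12F10 \sep 39B42 \sep 49N10
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

This paper studies the maximal solution of the Riccati equation
\begin{subequations}\label{fdare}
\begin{align}
X=\mathcal R(X):=A^Hf(X)A-A^Hf(X)B\,R_X^{-1}B^Hf(X)A+H,
\end{align}
where $R_X:=R+B^Hf(X)B$. With $G:=BR^{-1}B^H$, its compact form is
\begin{align}
X=A^Hf(X)(I+Gf(X))^{-1}A+H.
\end{align}
\end{subequations}
Here $\HH_n$ is the space of $n\times n$ Hermitian matrices, $n\geq2$, and $f:\HH_n\to\HH_\ell$ is a fixed real-linear map. The \emph{data} are $A\in\CC^{\ell\times n}$, $B\in\CC^{\ell\times m}$, $R\in\HH_m$ and $H\in\HH_n$, where $m\geq1$ is the number of inputs. We call \eqref{fdare} the $f$-DARE. The choice $f(X)=X$ gives the standard discrete-time algebraic Riccati equation (DARE), and $f(X)=\overline X$ gives the conjugate one (CDARE).

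We write $M>0$ and $M\geq0$ for positive definite and semidefinite matrices, $\rho(\cdot)$ for the spectral radius, and $\ran M$ for the range. The map $f$ is \emph{positive} if $f(X)\geq0$ whenever $X\geq0$. A positive map is \emph{nondegenerate} if
\begin{equation}\label{nd}
f(X)\neq0\ \text{ for every nonzero }X\geq0,\qquad\text{and}\qquad\rank f(I)\geq n .
\end{equation}
Every invertible positive map is nondegenerate, since $\ker f(I)\subseteq\ker f(X)$ for all $X$. We call $f$ \emph{elementary} if, for some $C\in\CC^{n\times\ell}$,
\begin{equation}\label{elem}
f(X)=C^HXC\qquad\text{or}\qquad f(X)=C^H\overline XC .
\end{equation}

Equations of the form \eqref{fdare} come from linear quadratic regulation. Conjugation corresponds to antilinear systems. The maps $f(X)=\sum_iC_i^HXC_i$ correspond to systems with multiplicative noise, whose structure is prescribed by the $C_i$. The existence theory extends to general positive maps, see \cite{DH,FH}. For the extremal solutions of the CDARE we refer to \cite{C24,FC}.

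The CDARE can be reduced exactly to the standard equation. Following an idea of Lin and Chiang \cite{LC}, Chiang and Fan \cite{CF} wrote $X=\mathcal R(\mathcal R(X))$ as a DARE
\begin{equation}\label{dare}
X=\widehat A^HX(I+\widehat GX)^{-1}\widehat A+\widehat H ,
\end{equation}
in which, with $\Delta_H:=(I+G\overline H)^{-1}$,
\begin{equation}\label{coeff}
\widehat A=\overline A\Delta_HA,\qquad \widehat G=\overline G+\overline A\Delta_HG\overline A^H,\qquad \widehat H=H+A^H\overline H\Delta_HA .
\end{equation}
Under stabilizability and feasibility assumptions they proved that \eqref{dare} inherits the maximal solution of the CDARE. All DARE solvers thus become available. In particular, one eigenvalue problem of order $2n$ gives the solution \cite{PLS}. Related reductions of linear equations are studied in \cite{ZLD}.

Attempts to carry the standard solvers over to systems with noise have had a different outcome. Guo and Liang \cite{GL} found a symplectic structure and a doubling iteration, but their matrices grow at every step. Huang, Kuo, Li and Lin \cite{HKLL} treat the continuous-time problem through an infinite sequence of standard equations. This raises two questions. For which maps $f$ is the maximal solution inherited by a standard DARE? When it is not, can a larger DARE, or finitely many of them, do the job?

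We answer both questions for a fixed nondegenerate positive map $f$ and for reductions valid on an open set of data. Let $N$ be the number of complex solutions for generic data, as defined in Section~\ref{sec2}.
\begin{enumerate}
\item[(a)] For $m\geq2$, the maximal solution is the stabilizing solution of a DARE \eqref{dare} with coefficients rational in the data if and only if $f$ is elementary (Theorem~\ref{thm:class}). This is a converse of the theorem of \cite{CF}.
\item[(b)] If $f$ is not elementary, the Galois group of \eqref{fdare} is the symmetric group $S_N$, for every $m\geq1$. For $N\geq5$, every finite reduction to eigenvalue problems and radicals then contains an eigenvalue problem of order at least $N$ (Theorem~\ref{thm:galois}).
\item[(c)] If $f$ is invertible, then $N\geq2^{\min(m,n)/3}$ and $N\geq2^{\lfloor\sqrt n\rfloor}$ (Theorem~\ref{thm:count}). For invertible $f$ and $m=n\geq7$, the required order is therefore at most $2n$ in the elementary case and at least $2^{n/3}$ otherwise (Theorem~\ref{thm:gap}).
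\end{enumerate}

The closest algebraic results known to us are solution counts for semidefinite programs with generic constraints \cite{NRS} and for $\mathcal H_2$ model reduction \cite{LKD}. An argument for generic $f$ cannot give (a)--(c), because the task is to find all the exceptional maps. Here $f$ need not be generic or completely positive. The proof of (b) follows the plan of Harris \cite{Ha79}, namely double transitivity together with a transposition, and positivity supplies both ingredients. The proof of (c) uses second fundamental forms, in the spirit of \cite{GH}.

Section~\ref{sec2} sets up the notation and the auxiliary lemmas. Statements (a) and (b) are proved in Section~\ref{sec3}, and (c) in Section~\ref{sec4}. Section~\ref{sec5} works out two families of maps, and Section~\ref{sec6} closes with the remaining questions.

\section{Preliminaries}\label{sec2}

For $T\in\CC^{\ell\times n}$ put $\Phi_T(X):=T^Hf(X)T$. Let $\mathcal D$ be the set of data with $R>0$, $H>0$ and $\rho(\Phi_{A-BF})<1$ for some $F$. It is open, and it contains data with $A=0$. The first lemma is standard, cf.\ \cite{FH}.

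\begin{Lemma}\label{lem:max}
Let $f$ be positive. For data in $\mathcal D$, equation \eqref{fdare} has a unique solution $X_M\geq0$. It satisfies $X_M\geq X$ for all Hermitian solutions $X$ with $R_X>0$, and $\rho(\Phi_{T})<1$ for $T=(I+Gf(X_M))^{-1}A$. It is a real analytic function of the data.
\end{Lemma}
\begin{proof}
With $F_X:=R_X^{-1}B^Hf(X)A$, completing the square gives
\begin{equation}\label{square}
\mathcal R(X)=\Phi_{A-BF}(X)+H+F^HRF-(F-F_X)^HR_X(F-F_X)
\end{equation}
for all $F$. Hence $\mathcal R$ is order preserving on $\{X\geq0\}$. Its iterates starting at $0$ increase, and they are bounded by $(I-\Phi_{A-BF})^{-1}(H+F^HRF)$ for a stabilizing $F$. So a solution $X_M\geq0$ exists.

For any such solution, \eqref{square} with $F=F_{X_M}$ gives $0\leq\Phi_T(X_M)\leq X_M-H$, and so $\rho(\Phi_T)<1$. If $X$ is a solution with $R_X>0$, the same $F$ gives $(I-\Phi_T)(X_M-X)\geq0$. Thus $X_M\geq X$, which also proves uniqueness. The derivative of $\mathcal R$ at $X_M$ is $\Phi_T$, so analyticity follows from the implicit function theorem.
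\end{proof}

Next we complexify the equation. Let $\MM_n:=\CC^{n\times n}$, and let $\Sigma_j\subseteq\MM_n$ be the manifold of matrices of rank $j$. Its dimension is $j(2n-j)$. Extend $f$ to a complex-linear map $\MM_n\to\MM_\ell$; conjugation then becomes transposition. Replace $A^H,B^H$ by independent matrices $A',B'$, and let $R,H$ be arbitrary complex matrices. For $p=(A,A',B,B',R,H)$ in the resulting affine space $\mathcal P$, the equation is
\begin{equation}\label{cplx}
X=\mathcal R(X):=A'f(X)A-A'f(X)BR_X^{-1}B'f(X)A+H ,
\end{equation}
where $R_X:=R+B'f(X)B$ must be nonsingular. It makes sense for every complex-linear $f$ and all sizes. A solution is \emph{simple} if the derivative of $X\mapsto X-\mathcal R(X)$ is invertible there.

The set $\mathcal V$ of pairs $(p,X)$ satisfying \eqref{cplx} is isomorphic to a Zariski open subset of an affine space of dimension $\dim\mathcal P$, as one sees by solving for $H$. The projection $\mathcal V\to\mathcal P$ is dominant, since $X=H$ is a simple solution when $A=0$ and $\det R_H\neq0$. Outside a hypersurface of $\mathcal P$ it is therefore a covering with a finite number
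\[
N=N_m(f)
\]
of sheets, all of them simple solutions. Simple solutions persist under perturbation, so \emph{no $p$ has more than $N$ simple solutions}.

Let $\KK:=\CC(\mathcal P)$. Over an algebraically closed extension of $\KK$, equation \eqref{cplx} has exactly $N$ solutions $X_1,\dots,X_N$. Their entries generate a Galois extension of $\KK$, with group $\Gamma\subseteq S_N$. This group coincides with the monodromy group of the covering \cite{Ha79}. It is transitive because $\mathcal V$ is irreducible.

The original data form a real form of $\mathcal P$. Thus $\KK$ is the field of rational functions, with complex coefficients, of the real and imaginary parts of the data. For a ball $\mathcal B\subseteq\mathcal D$, let $\mathbb F\supseteq\KK$ be an algebraic closure of the fraction field of the complex-valued real analytic functions on $\mathcal B$. We take the $X_a$ over $\mathbb F$, and by Lemma~\ref{lem:max} we may put $X_1=X_M$.

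It will be useful to allow cross terms $S,S'$ in the weights. Put
\[
K=\bb A&B\eb,\quad K'=\bb A'\\B'\eb,\quad E=\bb I_n&0\eb,\quad Q=\bb H&S'\\S&R\eb ,
\]
and define
\begin{equation}\label{Z}
\mathcal L(X):=K'f(X)K-E^TXE,\qquad Z:=Q+\mathcal L(X).
\end{equation}
Let $\Psi$ be the Schur complement of the trailing block $R_X$ of $Z$. The \emph{extended equation} is $\Psi=0$, that is, $\det R_X\neq0$ and $\rank Z=m$. For $S=0$ and $S'=0$ it is \eqref{cplx}.

Multiplying $Z$ by $\left[\begin{smallmatrix}I&-F'\\0&I\end{smallmatrix}\right]$ on the left and by $\left[\begin{smallmatrix}I&0\\-F&I\end{smallmatrix}\right]$ on the right changes none of $\Psi$, $R_X$ and $E^TXE$. The choice $F=R^{-1}S$, $F'=S'R^{-1}$ turns the extended equation into \eqref{cplx} with $A-BF$, $A'-F'B'$, $H-S'F$ in place of $A,A',H$. So the cross terms only adjoin indeterminates to $\KK$, and the extended equation has the same $N$ and $\Gamma$.

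For \eqref{cplx}, take instead $F=R_X^{-1}B'f(X)A$ and $F'=A'f(X)BR_X^{-1}$, and put $T=A-BF$ and $T'=A'-F'B'$. The same multiplication gives
\begin{equation}\label{diff}
\begin{gathered}
\mathcal R(X+D)-\mathcal R(X)=T'WT,\\
W:=f(D)-f(D)B\bigl(R_X+B'f(D)B\bigr)^{-1}B'f(D).
\end{gathered}
\end{equation}
Since $W=f(D)(I+BR_X^{-1}B'f(D))^{-1}$, we have $\rank W=\rank f(D)$. Also, a solution is simple exactly when $D\mapsto D-T'f(D)T$ is invertible.

A \emph{compression} of $f$ is a map $g(X)=Lf(UXV^T)L'$ from $\MM_k$ to some $\MM_{\ell'}$, where $U,V\in\CC^{n\times k}$ have rank $k$.

\begin{Lemma}\label{lem:comp}
If $g$ is a compression of $f$ and $m'\leq m$, then $N_{m'}(g)\leq N_m(f)$.
\end{Lemma}
\begin{proof}
Given parameters $(A,A',B,B',R,H)$ for $g$, choose for $f$ the parameters
\[
L'AV^T,\quad UA'L,\quad \bb L'B&0\eb,\quad \bb B'L\\0\eb,\quad R\oplus I,\quad UHV^T .
\]
The operator $\mathcal R$ for $f$ then takes its values in $U\MM_kV^T$. On this subspace it corresponds to the operator for $g$ under $X\mapsto UXV^T$. Its derivative induces zero on the quotient space, so simple solutions are mapped to simple solutions.
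\end{proof}

The next two lemmas contain the consequences of positivity that we need. The first step below is a version of the theorem on rank-one preservers \cite{MM}.

\begin{Lemma}\label{lem:rank}
Let $f$ be positive, nondegenerate and not elementary. Let $r_j$ be the largest rank of $f(D)$ for $D\in\Sigma_j$. Then $r_j$ is attained at some $D\geq0$, and $r_j>j$ for $1\leq j<n$.
\end{Lemma}
\begin{proof}
A nonzero polynomial in $(U,V)$ cannot vanish at all the points $(U,\overline U)$. Applied to the minors of $f(UV^T)$ with $U,V\in\CC^{n\times j}$, this gives the first assertion.

Suppose that $r_1=1$. The matrix $f(uv^T)$ then has rank one over the factorial ring $\CC[u,v]$. So it equals $x(u,v)y(u,v)^T$, where $x,y$ are bihomogeneous vectors whose bidegrees add up to $(1,1)$. Neither is constant, because $\rank f(I)\geq2$. Hence $f(X)=P_1XP_2^H$ or $f(X)=P_1X^TP_2^H$, where $P_1,P_2$ have rank $n$. By positivity, $P_2v$ is a positive multiple of $P_1v$ for each $v$. Therefore $P_2=cP_1$ with $c>0$, and $f$ is elementary. This contradiction shows that $r_1\geq2$.

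The sequence $r_j$ is nondecreasing. Suppose that $r_{j+1}=r_j$, and let $D\geq0$ attain $r_j$. For every $v$ we have
$\ran f(D+vv^H)=\ran f(D)+\ran f(vv^H)$, so $\ran f(vv^H)\subseteq\ran f(D)$. It follows that $r_j\geq\rank f(I)\geq n$. Thus the sequence increases strictly while it is below $n$, which proves the lemma.
\end{proof}

\begin{Lemma}\label{lem:perron}
Under the assumptions of Lemma~\ref{lem:rank}, there are $T\in\CC^{\ell\times n}$, $D_0>0$ and $Y_0>0$ such that $\ker(I-\Phi_T)=\CC D_0$ and $\tr(Y_0\Phi_T(D))=\tr(Y_0D)$ for all $D\in\MM_n$.
\end{Lemma}
\begin{proof}
For a subspace $\mathcal U\subseteq\CC^n$ put $\mathcal W(\mathcal U):=\ran f(X)$, where $X\geq0$ has range $\mathcal U$. By positivity this does not depend on $X$, and it is monotone in $\mathcal U$. Note that $\ran\Phi_T(X)=T^H\mathcal W(\mathcal U)$. Call $\mathcal U$ invariant if $T^H\mathcal W(\mathcal U)\subseteq\mathcal U$. We first find a $T$ with no invariant subspaces except $0$ and $\CC^n$.

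Let $\mathcal U$ be a minimal nonzero invariant subspace, of dimension $j<n$, and let $r=\dim\mathcal W(\mathcal U)$. The subspace $T^H\mathcal W(\mathcal U)$ is also invariant. If it is nonzero, it equals $\mathcal U$, and $r\geq j$. If it is zero, then $j=1$ by minimality, and $r\geq j$ by \eqref{nd}.

For fixed $\mathcal U$, invariance imposes $2r(n-j)$ independent real linear conditions on $T$. The subspaces with given $j$ and $r$ form a semialgebraic set of real dimension at most $2j(n-j)$. By Lemma~\ref{lem:rank}, this dimension is smaller than $2j(n-j)$ when $r=j$. In every case it is smaller than $2r(n-j)$. So almost every $T$ has no such $\mathcal U$. Fix one; then $\Phi_T\neq0$.

The rest is the Perron--Frobenius argument for irreducible positive maps \cite{EH}. The map $\Phi_T$ and its adjoint preserve the semidefinite cone, so they have eigenvectors $D_0\geq0$ and $Y_0\geq0$ for the eigenvalue $\rho(\Phi_T)$. The subspaces $\ran D_0$ and $\ker Y_0$ are invariant. Hence $D_0>0$, $Y_0>0$ and $\rho(\Phi_T)>0$. If $D$ is a Hermitian eigenvector for the same eigenvalue, then $D-cD_0$ is singular and positive semidefinite for a suitable real $c$. Its range is invariant, so $D=cD_0$. Finally, rescale $T$ so that $\rho(\Phi_T)=1$.
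\end{proof}

\section{Inheritance properties of the $f$-DARE}\label{sec3}

In this section $f$ is positive and nondegenerate. We begin with the property established in \cite{CF} for conjugation.

\begin{Definition}
The $f$-DARE has the \emph{inheritance property} if there are $n\times n$ matrices $\widehat A,\widehat G,\widehat H$ over $\KK$ such that, on some ball in $\mathcal D$, the matrices $\widehat G,\widehat H$ are Hermitian, $X_M$ solves \eqref{dare}, and $\rho((I+\widehat GX_M)^{-1}\widehat A)<1$.
\end{Definition}

\begin{Proposition}\label{prop:pairs}
If $f$ is not elementary, then $\det(X_a-X_b)\neq0$ for $a\neq b$, and $\Gamma$ is transitive on the ordered pairs of distinct solutions.
\end{Proposition}
\begin{proof}
Let $\mathcal V_2$ be the variety of all $(p,X,D)$ such that $\det R\neq0$, $D\neq0$, and both $X$ and $X+D$ solve \eqref{cplx}. The orbits of $\Gamma$ on ordered pairs correspond to the irreducible components of $\mathcal V_2$ that dominate $\mathcal P$.

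In \eqref{diff} we have $T=(I-BR_X^{-1}B'f(X))A$. The first factor has determinant $\det R/\det R_X\neq0$, and the same holds for $T'$. So we may use
\[
w:=(X,B,B',R_X),\qquad D,\qquad (T,T')
\]
as coordinates on $\mathcal V_2$. They are subject to open conditions on $(w,D)$ and to the single equation $T'WT=D$, where $W$ depends only on $(w,D)$. If $e$ is the number of coordinates in $w$, then $\dim\mathcal P=e+2n\ell$.

Consider the part of $\mathcal V_2$ where $\rank D=j$ and $\rank f(D)=r$. For fixed $W$, the map $(T,T')\mapsto T'WT$ is equivariant under $GL_n\times GL_n$, which acts transitively on $\Sigma_j$. Its fiber over $D$ therefore has dimension
\[
\dim\{(T,T'):\rank(T'WT)=j\}-\dim\Sigma_j .
\]
The first term is at most $2n\ell$, with equality only if $j=\min(n,r)$. The matrices $D$ in question form a subset of $\Sigma_j$, which has full dimension only if $r=r_j$. So this part has dimension less than $\dim\mathcal P$ unless $j=\min(n,r_j)$. By Lemma~\ref{lem:rank}, that forces $j=n$, and the first assertion follows.

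The part where $\det D\neq0$ is irreducible. Indeed, consider all $(w,D,T,T')$ that satisfy the open conditions, $\det D\neq0$ and $\det(T'WT)\neq0$. They form a Zariski open subset of an affine space. Replacing $T'$ by $D(T'WT)^{-1}T'$ maps this set onto that part. Hence at most one component of $\mathcal V_2$ dominates $\mathcal P$.
\end{proof}

\begin{Theorem}\label{thm:class}
Let $f$ be positive and nondegenerate. Assume that $m\geq2$ or that $N_m(f)\geq3$. Then the $f$-DARE has the inheritance property if and only if $f$ is elementary.
\end{Theorem}
\begin{proof}
If $f$ is elementary, \eqref{fdare} is a DARE or a CDARE with the coefficients $CA$ and $CB$. In the first case there is nothing to prove. In the second, \cite[Theorems~3.1 and~3.2]{CF} state that $X_M$ solves the transformed DARE \eqref{dare}--\eqref{coeff} with closed-loop matrix $\overline TT$, where $T$ is the closed-loop matrix of the CDARE. By Lemma~\ref{lem:max}, their assumptions hold on $\mathcal D$ and $\rho(\overline TT)<1$. This direction is valid for every $m$.

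Now let $f$ be non-elementary. We first check that $m\geq2$ implies $N\geq3$. Since $r_1\geq2$, the map $x\mapsto xI_2$ on $\MM_1$ is a compression of $f$. For this map and two inputs, one instance of \eqref{cplx} is
\[
x=\frac{x}{1+x}+\frac{x}{1+2x},
\]
with the simple solutions $0$ and $\pm1/\sqrt2$. So $N\geq3$ by Lemma~\ref{lem:comp}.

Suppose that the inheritance property holds. The matrices $\widehat A,\widehat A^H,\widehat G,\widehat H$ have entries in $\KK$, and $\Gamma$ is transitive. Hence every $X_a$ solves \eqref{dare}. Put
\[
T_a=(I+\widehat GX_a)^{-1}\widehat A,\qquad T_a'=\widehat A^H(I+X_a\widehat G)^{-1}.
\]
Subtracting two copies of \eqref{dare} gives $X_a-X_b=T_a'(X_a-X_b)T_b$. By Proposition~\ref{prop:pairs}, $\det T_a'\det T_b=1$ for $a\neq b$. On the ball we have $T_1'=T_1^H$, and so
\[
|\det T_1|^2=\frac{(\det T_1'\det T_2)(\det T_3'\det T_1)}{\det T_3'\det T_2}=1 .
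\]
This contradicts $\rho(T_1)<1$.
\end{proof}

To rule out larger equations we need the whole group $\Gamma$. We shall let two solutions merge, and show that no other solution branches or escapes to infinity at the same time. The definiteness of $Y_0$ in Lemma~\ref{lem:perron} is what makes this possible.

\begin{Proposition}\label{prop:transp}
If $f$ is not elementary, then $\Gamma$ contains a transposition.
\end{Proposition}
\begin{proof}
We use the extended equation, and write $p=(K,K',Q)$.

\emph{Step 1: a double solution.} Take $T,D_0,Y_0$ from Lemma~\ref{lem:perron}. Since $T^Hf(D_0)T=D_0$, we can choose $B$ with $B^Hf(D_0)T\neq0$. Let $p_0$ be given by $K=[\,T\ \ B\,]$, $K'=K^H$ and $Q=0\oplus I_m$. Then
\[
\Psi(p_0,X)=\Phi_T(X)-X-T^Hf(X)BB^Hf(X)T+O(\|X\|^3).
\]
Write $X=sD_0+X^\circ$ with $\tr(Y_0X^\circ)=0$. The map $\Phi_T-I$ is invertible on the hyperplane $\tr(Y_0\,\cdot)=0$. So near $(p_0,0)$ the condition $\Psi\in\CC D_0$ determines $X^\circ$ as a holomorphic function of $(p,s)$, and $X^\circ(p_0,s)=O(s^2)$. There remains the scalar equation $b(p,s):=\tr(Y_0\Psi)=0$, where
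\[
b(p_0,s)=-\kappa s^2+O(s^3),\qquad\kappa=\tr\bigl(Y_0T^Hf(D_0)BB^Hf(D_0)T\bigr)>0 .
\]
By the Weierstrass preparation theorem, this equation is equivalent to
\begin{equation}\label{fold}
(s-c(p))^2=\delta(p),
\end{equation}
with holomorphic functions $c,\delta$ vanishing at $p_0$.

Define $Y(p)\in\MM_{n+m}$ by writing the derivative of $\delta$ in the direction $(0,0,\dot Q)$ as $\tr(Y(p)\dot Q)$. The derivative of $b$ at $(p_0,0)$ in the direction $\dot H$ is $\tr(Y_0\dot H)$. Hence the leading block of $Y(p_0)$ is $Y_0/\kappa$. It follows that $\Delta:=\{\delta=0\}$ is a smooth hypersurface near $p_0$, and that there
\begin{equation}\label{rankY}
\rank Y(p)\geq n .
\end{equation}

For $p\in\Delta$, let $X_*(p)$ be the solution given by $s=c(p)$, and let $\mathcal U_*(p):=\ker Z(p,X_*(p))$. This subspace has dimension $n$ and varies continuously. At $p_0$ it is $\ran E^T$, and
\[
\mathcal L(D)E^T=\bb\Phi_T(D)-D\\B^Hf(D)T\eb
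\]
vanishes only for $D=0$. Therefore, for $p\in\Delta$ near $p_0$,
\begin{equation}\label{inj}
\mathcal L(D)\,\mathcal U_*(p)=0\quad\Longrightarrow\quad D=0 .
\end{equation}

\emph{Step 2: the branches along $\Delta$.} Let $\mathcal Z$ be an algebraic hypersurface outside which the solutions are simple and form an $N$-sheeted covering. It contains $\Delta$. Choose $p_1\in\Delta$ near $p_0$ at which $\mathcal Z$ is smooth, and coordinates $(\delta,y)$ on a polydisc around $p_1$ in which $\mathcal Z=\{\delta=0\}$.

Put $\delta=\tau^e$ with $e=N!$. The $N$ branches become single-valued holomorphic functions of $(\tau,y)$ for $\tau\neq0$. Being algebraic, they have at most poles along $\tau=0$. Moving $p_1$ within $\Delta$, we may assume that the leading Laurent coefficient of each branch with a pole is nonzero at $p_1$. We may also assume that $\rank Z(p_1,X)\geq m$ for every $X$. Indeed, $Q$ is free, so the pairs $(p,X)$ with $\rank Z<m$ have codimension $(n+1)^2$, and their projection has codimension at least $2n+1$.

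A loop around $\Delta$ exchanges the two branches \eqref{fold}. We show that it fixes all the others. From now on $Y$, $\mathcal L$, $X_*$ and $\mathcal U_*$ are evaluated at $p_1$.

\emph{Step 3: branches without a pole.} Let such a branch have the value $C(y)$ at $\tau=0$, and write $C$ for its value at $p_1$. Then $Z_0:=Z(p_1,C)$ has rank $m$. Let the columns of $V$ and the rows of $V'$ be bases of its right and left kernels. Near $Z_0$, the matrices of rank $m$ are defined by $n^2$ holomorphic equations with differential $\dot Z\mapsto V'\dot ZV$. If $D\mapsto V'\mathcal L(D)V$ is invertible, the branch is holomorphic in $p$ by the implicit function theorem, and the loop fixes it.

Otherwise there is $M\neq0$ with $\tr(MV'\mathcal L(D)V)=0$ for all $D$. If $\tr(Y\dot Q)=0$, the direction $(0,0,\dot Q)$ is tangent to $\Delta$. Differentiating $Z(p,C(y))$ in this direction gives $V'(\dot Q+\mathcal L(\dot C))V=0$, and hence $\tr(VMV'\dot Q)=0$. So the nonzero matrix $VMV'$ is a multiple of $Y$. By \eqref{rankY},
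\[
\ker Z_0=\ran Y .
\]
This applies in particular to the two branches \eqref{fold}, and gives $\mathcal U_*=\ran Y$. Consequently $\mathcal L(C-X_*)=Z_0-Z(p_1,X_*)$ annihilates $\mathcal U_*$. By \eqref{inj}, $C=X_*$, and the branch is one of the two in \eqref{fold}.

\emph{Step 4: no branch has a pole.} Suppose that $X=\tau^{-i}(C(y)+O(\tau))$ with $i>0$, where the value $C$ at $p_1$ is nonzero. As $p\to p_1$,
\begin{equation}\label{dX}
\tau^{i+e}\,dX\longrightarrow-\frac ie\,C\,d\delta .
\end{equation}
Take points outside $\Delta$ tending to $p_1$. Let $Z_k$ be the values of $Z$ on the branch at these points, and let $P_k$ be the orthogonal projector onto $\ker Z_k$. Passing to a subsequence, assume that $P_k\to P$, a projector of rank $n$.

For any matrix $M$, adding $tM(I-P_k)$ to $Q$ keeps $\ran P_k$ in the kernel of $Z$. So the same $X$ remains a solution for small $t$. As this solution is simple, $dX$ vanishes in the direction $\dot Q=M(I-P_k)$. By \eqref{dX}, $\tr(YM(I-P))=0$ for all $M$, that is, $(I-P)Y=0$. Hence $\ran P=\ran Y=\mathcal U_*$. Multiplying $Z_kP_k=0$ by $\tau^i$ and passing to the limit gives $\mathcal L(C)P=0$. This contradicts \eqref{inj}.
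\end{proof}

We can now treat reductions that use any finite number of auxiliary problems.

\begin{Definition}
The \emph{spectral order} $d_m(f)$ is the least $d\geq1$ for which, on some ball in $\mathcal D$, there are fields $\KK=\KK_0\subseteq\dots\subseteq\KK_r\subseteq\mathbb F$ such that $\KK_r$ contains the entries of $X_M$ and each $\KK_{i+1}$ is generated over $\KK_i$ by one of the following:
\begin{enumerate}
\item[(i)] the eigenvalues of a matrix over $\KK_i$ of order at most $d$;
\item[(ii)] a root, of any index, of an element of $\KK_i$.
\end{enumerate}
\end{Definition}

Rational operations are free in this definition, including the solution of linear matrix equations of any size. The graph of the stabilizing solution of a standard DARE of order $k$ is a sum of root subspaces of a regular pencil of order $2k$ \cite{PLS}. That solution is therefore rational in the coefficients and the eigenvalues of the pencil. So a finite chain of standard DAREs of order at most $k$, each built rationally from the data and the earlier stabilizing solutions, can produce $X_M$ only if $2k\geq d_m(f)$.

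\begin{Theorem}\label{thm:galois}
Let $f$ be positive and nondegenerate, let $m\geq1$, and put $N=N_m(f)$.
\begin{enumerate}
\item[(i)] If $f$ is elementary, then $d_m(f)\leq2n$.
\item[(ii)] Otherwise $\Gamma=S_N$. If moreover $N\geq5$, then $d_m(f)=N$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (i) follows from the first paragraph of the proof of Theorem~\ref{thm:class}.

By Propositions~\ref{prop:pairs} and~\ref{prop:transp}, $\Gamma$ contains every transposition, so $\Gamma=S_N$. The field generated by the entries of $X_M$ has degree $N$ over $\KK$. The companion matrix of a primitive element shows that $d_m(f)\leq N$.

Let $N\geq5$, and consider a tower with $d<N$. Let $\Gamma_i$ be the Galois group of \eqref{cplx} over $\KK_i$. Each extension $\KK_{i+1}/\KK_i$ is Galois, with a group that is cyclic or has order at most $(N-1)!<N!/2$. Hence $\Gamma_{i+1}$ is normal in $\Gamma_i$, and the quotient is cyclic or has order less than $N!/2$. If $\Gamma_i$ contains the alternating group $A_N$, then $\Gamma_{i+1}$ is therefore nontrivial, and so it contains $A_N$ as well. Thus $\Gamma_r$ is transitive, and $X_M$ is not defined over $\KK_r$.
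\end{proof}

\section{An exponential lower bound}\label{sec4}

Theorem~\ref{thm:galois} reduces the second question to a lower bound for $N$. The number of solutions can drop at special maps, so a count for generic $f$ does not suffice. In this section $f$ is any invertible complex-linear map of $\MM_n$. Positivity is needed only in Theorem~\ref{thm:gap}.

Let $\gamma_j$ be the codimension in $\Sigma_j$ of
\[
\Omega_j:=\{D\in\Sigma_j:\rank f(D)=j\},
\]
with $\gamma_j=\infty$ if this set is empty. When the sets $\Omega_j$ are small, B\'ezout's theorem provides many solutions.

\begin{Lemma}\label{lem:A}
Let $1\leq k\leq n$, and suppose that $j+\gamma_j\geq k$ for $1\leq j<k$. Then $N_1(f)\geq\binom{2k}k$.
\end{Lemma}
\begin{proof}
Take $U,V\in\CC^{n\times k}$ of rank $k$, and put $g(D)=f(UDV^T)$. For matrices $K,K',E,E'$ of suitable sizes, consider
\[
\mathcal L:\MM_k\to\MM_{k+1},\qquad \mathcal L(D)=K'g(D)K-E'DE .
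\]
We claim that, for a generic choice of these six matrices,
\begin{equation}\label{nobase}
\rank\mathcal L(D)\geq2\qquad\text{for all }D\neq0 .
\end{equation}
Up to scaling, the matrices of rank $j$ in $\MM_k$ form a variety of dimension $j(2k-j)-1$. So it suffices to fix such a $D$ and to show that the choices with $\rank\mathcal L(D)\leq1$ have codimension at least $j(2k-j)$.

First fix $U,V$, and let $r=\rank g(D)$. Rank factorizations of $g(D)$ and $D$ give $\mathcal L(D)=M'M$. Here $M\in\CC^{(r+j)\times(k+1)}$ and $M'\in\CC^{(k+1)\times(r+j)}$ depend linearly and surjectively on $(K,E)$ and $(K',E')$, respectively.

If $\rank M'M\leq1$, then $M'M\mathcal H=0$ for some hyperplane $\mathcal H\subset\CC^{k+1}$. Let $c=\dim M\mathcal H\leq k$. For given $\mathcal H$ and $c$, the condition on $M$ has codimension $(r+j-c)(k-c)$, and that on $M'$ has codimension $(k+1)c$. The hyperplanes depend on $k$ parameters. So, for given $c$, the codimension is at least
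\[
\chi:=(r+j-c)(k-c)+(k+1)c-k=c^2+(k-c)(r+j-1).
\]
The map $(U,V)\mapsto UDV^T\in\Sigma_j$ is equivariant under $GL_n\times GL_n$, so taking preimages preserves codimension. There are three cases.
\begin{enumerate}
\item[(i)] If $r>j$, then $\chi\geq c^2+2j(k-c)=j(2k-j)+(c-j)^2$.
\item[(ii)] If $r=j$, then $\chi=j(2k-j)-(k-j)+(c-j)(c-j+1)$, and the last term is nonnegative. The condition on $(U,V)$ adds $\gamma_j\geq k-j$.
\item[(iii)] If $r<j$, then $\chi\geq r(2k-r)$, as in (i). Since $f$ is injective, the condition on $(U,V)$ adds at least $\dim\Sigma_j-\dim\Sigma_r\geq j(2k-j)-r(2k-r)$.
\end{enumerate}
This proves \eqref{nobase}. After a change of bases we may assume that $E=[\,I\ \ 0\,]$ and $E'=E^T$.

The matrices of rank at most one in $\MM_{k+1}$ form the cone over the Segre variety $\mathbb P^k\times\mathbb P^k$, which has degree $\binom{2k}k$ \cite{Ha92}. By \eqref{nobase}, the subspace $\mathcal L(\MM_k)$ has the complementary dimension $k^2$ and meets this cone only at $0$. The projection of the cone along $\mathcal L(\MM_k)$ is therefore finite, of degree $\binom{2k}k$. For generic $Q$, the affine space $Q+\mathcal L(\MM_k)$ meets the cone transversally in that many points, each with nonzero last diagonal entry. These points give simple solutions of the extended equation for $g$ with one input. Lemma~\ref{lem:comp} completes the proof.
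\end{proof}

When some $\Omega_j$ is large, a large compression of $f$ differs from the identity or the transposition by an operator of small rank.

\begin{Lemma}\label{lem:B}
Let $2k\leq n+1$, and suppose that $j+\gamma_j<k$ for some $j\geq1$. Then $f$ has a compression $g_0+\Theta:\MM_s\to\MM_s$ with $s=n-k+1$, where $g_0$ is the identity or the transposition and the operator $\Theta$ has rank at most $k-2$.
\end{Lemma}
\begin{proof}
Put $\gamma=\gamma_j$ and $\nu=n-j$. The assumptions give
\begin{equation}\label{ineq}
\gamma\leq k-2,\qquad 2\gamma\leq\nu-2,\qquad \nu-\gamma\geq s\geq k>j .
\end{equation}
Let $D_0$ be a smooth point of a component of $\Omega_j$ of codimension $\gamma$. Changing bases in the domain and in the target, assume that $D_0=f(D_0)=I_j\oplus0$. Partition each matrix $\xi\in\MM_n$ accordingly, as
\[
\xi=\bb *&y(\xi)\\x(\xi)&w(\xi)\eb,\qquad w(\xi)\in\MM_\nu .
\]
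The tangent space of $\Sigma_j$ at $D_0$ is $\mathcal T=\ker w$. Let $\mathcal T_0$ be the tangent space of the component. Both $\mathcal T_0$ and $f(\mathcal T_0)$ are subspaces of $\mathcal T$ of codimension $\gamma$. Hence $\mathcal E:=w(f(\mathcal T))$ has dimension at most $\gamma$. Consider the compression $h(X):=w(f(0\oplus X))$ on $\MM_\nu$. Since $f$ is onto, $h(\MM_\nu)+\mathcal E=\MM_\nu$. Therefore
\begin{equation}\label{hE}
\dim h^{-1}(\mathcal E)=\dim\mathcal E\leq\gamma .
\end{equation}

For $\xi\in\mathcal T_0$, take a curve $D_0+t\xi+t^2\eta+\cdots$ in $\Omega_j$. The Schur complement of the leading block vanishes along this curve and along its image under $f$. The terms of order $t^2$ give $w(\eta)=x(\xi)y(\xi)$ and $w(f\eta)=x(f\xi)y(f\xi)$. Also, $w(f\eta)\equiv h(w(\eta))$ modulo $\mathcal E$. With $\beta(\xi,\zeta):=x(\xi)y(\zeta)+x(\zeta)y(\xi)$, polarization yields
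\begin{equation}\label{II}
h(\beta(\xi,\zeta))\equiv\beta(f\xi,f\zeta)\pmod{\mathcal E},\qquad\xi,\zeta\in\mathcal T_0 .
\end{equation}

For $\xi\in\mathcal T$, let $a=\rank x(\xi)$ and $b=\rank y(\xi)$. Then
\[
\omega(\xi):=\dim\beta(\xi,\mathcal T)=\nu^2-(\nu-a)(\nu-b).
\]
This number is $0$ if $a+b=0$, is $\nu$ if $a+b=1$, and is at least $2\nu-1$ otherwise. Restricting the second argument of $\beta$ to $\mathcal T_0$ or to $f(\mathcal T_0)$ lowers the dimension by at most $\gamma$. By \eqref{hE}, passing to $\MM_\nu/\mathcal E$, directly or through $h$, lowers it by at most $\gamma$ more. So \eqref{II} gives
\[
|\omega(f\xi)-\omega(\xi)|\leq2\gamma\leq\nu-2,\qquad\xi\in\mathcal T_0 .
\]
It follows that $f$ preserves the property $a+b=1$ on $\mathcal T_0$.

For $u,v\in\CC^\nu$, let $\xi_u$ have the block $x=ue_1^T$ and let $\zeta_v$ have the block $y=e_1v^T$, all their other blocks being zero. The subspaces $\mathcal U_1=\{u:\xi_u\in\mathcal T_0\}$ and $\mathcal U_2=\{v:\zeta_v\in\mathcal T_0\}$ have dimension at least $\nu-\gamma\geq s$.

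For each nonzero $u\in\mathcal U_1$, exactly one of $x(f\xi_u)$ and $y(f\xi_u)^T$ is nonzero, and it has rank one. It is the same one for all $u$, because a vector space is not a union of two proper subspaces. We obtain an injective linear map from $\mathcal U_1$ into the $\nu\times j$ matrices of rank at most one. A linear space of such matrices has a common left factor or a common right factor, and $\dim\mathcal U_1>j$ excludes the former. So the nonzero block is $(P_1u)c_1^T$, with $P_1$ injective and $c_1\in\CC^j$ fixed. In the same way, one of $x(f\zeta_v)$ and $y(f\zeta_v)^T$ is zero and the other is $(P_2v)c_2^T$.

Since $\beta(\xi_u,\zeta_v)=uv^T$, equation \eqref{II} shows that one of the identities
\[
h(uv^T)\equiv\alpha\,(P_1u)(P_2v)^T,\qquad h(uv^T)\equiv\alpha\,(P_2v)(P_1u)^T\pmod{\mathcal E}
\]
holds on $\mathcal U_1\times\mathcal U_2$ with a constant $\alpha$. We have $\alpha\neq0$ by \eqref{hE}, because $s^2>\gamma$. Restrict $u,v$ to $s$-dimensional subspaces, and apply left inverses of $\alpha P_1$ and $P_2$. This gives $g_0+\Theta$, where the range of $\Theta$ lies in a linear image of $\mathcal E$.
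\end{proof}

It remains to count solutions for such maps. We cannot regard $\Theta$ as small in norm, so we use only its rank.

\begin{Lemma}\label{lem:C}
Let $g_0$ be the identity or the transposition on $\MM_s$.
\begin{enumerate}
\item[(i)] If $\rank\Theta\leq\gamma$ and $1\leq t\leq s-\gamma$, then $N_t(g_0+\Theta)\geq2^{t-\gamma}$.
\item[(ii)] For $0\leq\theta\leq1$, the map $g(X)=(1-\theta)X+\theta X^T$ on $\MM_s$ has $N_1(g)\geq2^s$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Choose independent vectors $u_1,\dots,u_t$. Each subspace $\{v:\Theta(u_iv^T)=0\}$ has dimension at least $t$. So there are independent $v_1,\dots,v_t$ with $\Theta(u_iv_i^T)=0$ for all $i$. Compress with $U=[u_i]$, $V=[v_i]$ and their left inverses. By Lemma~\ref{lem:comp}, we may then assume that $g=g_0+\Theta$ acts on $\MM_t$ and that $\Theta$ vanishes on diagonal matrices.

Take $H=0$, $B=B'=R=I$ and $A=A'=\diag(a_i)$, where $a_i=\eta^{2^i}$ and $\eta>0$ is small. For each $\epsilon\in\{0,1\}^t$, the matrix
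\[
X_\epsilon=\diag\bigl(\epsilon_i(a_i^2-1)\bigr)
\]
solves \eqref{cplx}. Its closed-loop matrices are $T=T'=\diag(\mu_i)$ with $\mu_i=a_i^{1-2\epsilon_i}$. Let $M_\epsilon(D)=TDT$. This operator multiplies the entries $(i,i')$ and $(i',i)$ by $\mu_i\mu_{i'}$. As $\eta\to0$, that factor tends to $\infty$ if $\epsilon_{\max(i,i')}=1$, and to $0$ otherwise.

Let $\Pi_i$ be the coordinate projection onto the entries whose larger index is $i$. Since $g_0^2=I$, the operator $I-M_\epsilon g_0$ is invertible for small $\eta$, and
\[
-(I-M_\epsilon g_0)^{-1}M_\epsilon\longrightarrow g_0\sum_i\epsilon_i\Pi_i .
\]
Consequently
\[
\frac{\det(I-M_\epsilon g)}{\det(I-M_\epsilon g_0)}\longrightarrow\varphi(\epsilon):=\det\Bigl(I+\sum_i\epsilon_i\,g_0\Pi_i\Theta\Bigr).
\]
So $X_\epsilon$ is simple for small $\eta$ whenever $\varphi(\epsilon)\neq0$.

The polynomial $\varphi$ has degree at most $\rank\Theta\leq\gamma$, and $\varphi(0)=1$. Such a polynomial is nonzero at no fewer than $2^{t-\gamma}$ points of $\{0,1\}^t$, see \cite{NS}. To see this, reduce it to a multilinear polynomial and pick a monomial of top degree. Whatever values are assigned to the variables outside this monomial, a nonzero multilinear polynomial remains.

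(ii) Take $H=0$, $R=1$, $B=(1,\dots,1)^T$, $B'=B^T$ and $A=A'=\diag(a_i)$ with distinct $a_i>1$. The Cauchy matrix $C=[1/(a_ia_{i'}-1)]$ is positive definite and satisfies $ACA-C=BB^T$. For $J\subseteq\{1,\dots,s\}$, let $X_J$ have the principal block $(C_{JJ})^{-1}$ and zeros elsewhere. These are $2^s$ distinct symmetric solutions of \eqref{cplx}.

Here $T'=T^T$, and $T$ is block triangular with eigenvalues $\mu_i=a_i^{-1}$ for $i\in J$ and $\mu_i=a_i$ otherwise. The map $D\mapsto D-T^Tg(D)T$ has the eigenvalues $1-\mu_i\mu_{i'}$, $i\leq i'$, on symmetric matrices. On skew-symmetric matrices its eigenvalues are $1-(1-2\theta)\mu_i\mu_{i'}$, $i<i'$. For generic $a_i$, none of them is zero.
\end{proof}

\begin{Theorem}\label{thm:count}
For every invertible linear map $f$ of $\MM_n$ and every $m\geq1$,
\[
N_m(f)\geq\max\bigl\{2^{\min(m,n)/3},\ 2^{\lfloor\sqrt n\rfloor}\bigr\}.
\]
\end{Theorem}
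\begin{proof}
By Lemma~\ref{lem:comp} we may assume that $m\leq n$. Lemma~\ref{lem:A} with $k=1$ gives $N_m(f)\geq2$, which proves the first bound for $m\leq3$.

For $m\geq4$, put $k=\lceil(2m+6)/9\rceil$. Then $2k\leq m+1$, and Lemma~\ref{lem:A} or Lemma~\ref{lem:B} applies. In the first case,
\[
N_m(f)\geq\binom{2k}k\geq2\cdot3^{k-1}\geq2^{3k/2-1}\geq2^{m/3}.
\]
In the second case, use Lemma~\ref{lem:C}(i) with $\gamma=k-2$ and $t=m-2k+3$. We have $1\leq t\leq\min(m,s-\gamma)$, and so $N_m(f)\geq2^{m-3k+5}\geq2^{m/3}$.

For the second bound put $k=\lfloor\sqrt n\rfloor$, so that again $2k\leq n+1$. If Lemma~\ref{lem:A} applies, then $N_m(f)\geq\binom{2k}k\geq2^k$. Otherwise take $g_0+\Theta$ from Lemma~\ref{lem:B}, and choose a $k$-dimensional subspace $\mathcal U\subseteq\CC^s$. The vectors $v$ with $\Theta(uv^T)=0$ for all $u\in\mathcal U$ form a subspace of dimension at least $s-k(k-2)\geq k$. Hence the identity or the transposition on $\MM_k$ is a compression of $f$. Lemma~\ref{lem:C}(ii) with $\theta=0$ or $\theta=1$ gives $N_m(f)\geq2^k$.
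\end{proof}

\begin{Theorem}\label{thm:gap}
Let $f:\HH_n\to\HH_n$ be an invertible positive map, and let $m\geq n\geq7$. If $f$ is elementary, then $d_m(f)\leq2n$. Otherwise
\[
d_m(f)\geq2^{n/3},
\]
and every finite chain of standard DAREs that produces $X_M$ on an open subset of $\mathcal D$ contains an equation of order at least $2^{n/3-1}$. For $n\geq9$ and arbitrary $m\geq1$, every invertible positive map that is not elementary has $d_m(f)\geq2^{\lfloor\sqrt n\rfloor}$.
\end{Theorem}
\begin{proof}
The map $f$ is nondegenerate, and its complex-linear extension is invertible. In both ranges the relevant bound of Theorem~\ref{thm:count} exceeds $4$. Now apply Theorem~\ref{thm:galois}.
\end{proof}

\section{Examples}\label{sec5}

The two families below show how abruptly the spectral order can change with $f$.

\begin{example}
Consider a system whose next state is $Ax_k+Bu_k$ with probability $1-\theta$, and the complex conjugate of this vector with probability $\theta$, independently at each step. Minimizing the expected quadratic cost leads to \eqref{fdare} with
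\[
f_\theta(X)=(1-\theta)X+\theta\overline X,\qquad0\leq\theta\leq1 .
\]
The endpoints are the DARE and the CDARE, and both have spectral order at most $2n$.

For $0<\theta<1$, the map $f_\theta$ is nondegenerate. It is not elementary, because $f_\theta(vv^H)$ has rank two for $v=e_1+ie_2$. Lemma~\ref{lem:C}(ii) gives $N_m(f_\theta)\geq2^n$. So the inheritance property fails for all $n\geq2$ and $m\geq1$, and
\[
d_m(f_\theta)\geq2^n\qquad(n\geq3,\ m\geq1,\ 0<\theta<1).
\]
With $20$ states and one input, an eigenvalue problem of order $40$ suffices at either endpoint. Every intermediate value of $\theta$ requires an order above $10^6$.
\end{example}

\begin{example}
Let $m=n$ and $f(X)=\tr(X)I+\theta X$ with $\theta\geq-1$. This map is positive and nondegenerate. For a unit vector $v$, the matrix $f(vv^H)$ has the eigenvalue $1$ repeated $n-1$ times and the eigenvalue $1+\theta$. So $f$ can be elementary only when $n=2$ and $\theta=-1$. In that case $f(X)=J^H\overline XJ$ with $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and the equation is a CDARE. By Theorem~\ref{thm:class}, no other member of the family has the inheritance property.

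If $\theta\neq0$, then $\theta^{-1}f$ differs from the identity by an operator of rank one. Lemma~\ref{lem:C}(i) and Theorem~\ref{thm:galois} give $d_n(f)\geq2^{n-2}$ for $n\geq5$. If $\theta=0$, the solution is determined by $t=\tr X$, which satisfies
\[
t=\tr H+t\,\tr\bigl(A^H(I+tG)^{-1}A\bigr).
\]
Clearing denominators gives an equation of degree $n+1$, so $d_n(f)\leq n+1$. Invertibility therefore cannot be omitted from Theorem~\ref{thm:gap}.
\end{example}

\section{Concluding remarks}\label{sec6}

For nondegenerate positive maps and at least two inputs, the inheritance property singles out the identity and conjugation, up to congruence. For all other nondegenerate positive maps, the Galois group is the full symmetric group. If such a map is also invertible and $m\geq n\geq7$, every exact reduction to eigenvalue problems or standard DAREs has exponential order. In this sense the transformation of \cite{CF} has no counterpart beyond conjugation.

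These statements concern exact reductions that hold on an open set of complex data. They place no limit on iterative approximation, and they do not exclude formulas for special data. Two quantitative questions remain open. We have not tried to optimize the exponent $1/3$ in Theorem~\ref{thm:count}. For a single input, our bound for arbitrary invertible maps is $2^{\lfloor\sqrt n\rfloor}$, and we do not know whether it can be raised to $2^{cn}$ with $c>0$.

\begin{thebibliography}{99}

\bibitem{C24} C.-Y. Chiang, On the existence of extremal solutions for the conjugate discrete-time Riccati equation, arXiv:2411.01546 (2024).

\bibitem{CF} C.-Y. Chiang, H.-Y. Fan, Inheritance properties of the conjugate discrete-time algebraic Riccati equation, arXiv:2212.01966 (2022).

\bibitem{DH} T. Damm, D. Hinrichsen, Newton's method for a rational matrix equation occurring in stochastic control, Linear Algebra Appl. 332--334 (2001) 81--109.

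\bibitem{EH} D. E. Evans, R. H{\o}egh-Krohn, Spectral properties of positive maps on $C^*$-algebras, J. London Math. Soc. (2) 17 (1978) 345--355.

\bibitem{FC} H.-Y. Fan, C.-Y. Chiang, On the maximal solution of the conjugate discrete-time algebraic Riccati equation, Appl. Math. Lett. 135 (2023) 108438.

\bibitem{FH} G. Freiling, A. Hochhaus, Properties of the solutions of rational matrix difference equations, Comput. Math. Appl. 45 (2003) 1137--1154.

\bibitem{GH} P. Griffiths, J. Harris, Algebraic geometry and local differential geometry, Ann. Sci. \'Ecole Norm. Sup. (4) 12 (1979) 355--452.

\bibitem{GL} Z.-C. Guo, X. Liang, Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically, arXiv:2207.11220 (2022).

\bibitem{Ha79} J. Harris, Galois groups of enumerative problems, Duke Math. J. 46 (1979) 685--724.

\bibitem{Ha92} J. Harris, Algebraic Geometry: A First Course, Springer, New York, 1992.

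\bibitem{HKLL} T.-M. Huang, Y.-C. Kuo, R.-C. Li, W.-W. Lin, Numerical solutions for stochastic continuous-time algebraic Riccati equations, arXiv:2401.11774 (2024).

\bibitem{LKD} S. Lagauw, L. Kayser, B. De Moor, Porteous meets Walsh: counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems, arXiv:2611.00258 (2026).

\bibitem{LC} M. M. Lin, C.-Y. Chiang, An accelerated technique for solving one type of discrete-time algebraic Riccati equations, J. Comput. Appl. Math. 338 (2018) 91--110.

\bibitem{MM} M. Marcus, B. N. Moyls, Transformations on tensor product spaces, Pacific J. Math. 9 (1959) 1215--1221.

\bibitem{NRS} J. Nie, K. Ranestad, B. Sturmfels, The algebraic degree of semidefinite programming, Math. Program. 122 (2010) 379--405.

\bibitem{NS} N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994) 301--313.

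\bibitem{PLS} T. Pappas, A. J. Laub, N. R. Sandell, On the numerical solution of the discrete-time algebraic Riccati equation, IEEE Trans. Automat. Control 25 (1980) 631--641.

\bibitem{ZLD} B. Zhou, J. Lam, G.-R. Duan, Toward solution of matrix equation $X=Af(X)B+C$, Linear Algebra Appl. 435 (2011) 1370--1398.

\end{thebibliography}

\end{document}
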